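# The Counting Power of Causal Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A counting property is a language in which membership depends only on how often each token occurs. Unmasked average hard attention transformers without positional encodings are known to recognize exactly the semialgebraic counting properties. We study what a causal mask adds, and show that the answer depends on the precision of the key–value cache. Our main result is that the mask adds nothing if keys and values have finite precision. This holds at every depth, with exact arithmetic everywhere else, and for all feed-forward maps definable in an o-minimal structure. In particular, the counting properties of C-RASP with polynomial inequalities are exactly the semialgebraic ones. We also compile this extension of C-RASP into softmax transformers.

With a real-valued cache the mask does add power. For smooth transformers with polynomial margin, it is worth exactly one extra number, the logarithm of the input length. With gates and normalization, masked softmax transformers recognize a counting property that no o-minimal structure defines. These results answer both concluding questions of Sälzer et al. (2026).

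## 1 Introduction

Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin (2026) proposed *counting properties*, the languages closed under permuting letters, as a yardstick for transformers. They proved that average hard attention transformers with no positional encoding and no mask recognize exactly the *semialgebraic* ones. These are the Boolean combinations of polynomial inequalities between letter counts. Their upper bound rests on a symmetry: without a mask, positions holding the same letter carry the same vector.

Language models are causally masked, and the mask destroys this symmetry. Each position has its own prefix counts, the next layer can count the positions whose counts pass a test, and so on. The language C-RASP (Yang & Chiang, 2024) models this nesting with linear tests, and is a standard predictor of length generalization (Huang et al., 2025).

Nesting is powerful. On $\mathtt a^k\mathtt b^l$ with $l\ge k\ge1$, a program decides whether $k$ is even by looking for a prefix with twice as many $\mathtt a$'s as $\mathtt b$'s. With a quadratic test it decides whether $k$ is a square. Neither condition is semialgebraic.

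Sälzer et al. close with two questions. Do masked softmax transformers recognize counting properties that are not semialgebraic? Do softmax transformers capture C-RASP with polynomial tests? Softmax already brings in the exponential function, so we sharpen the first question to isolate the mask.

> **Research Question.** Given the same operations, does a masked transformer recognize more counting properties than an unmasked one?

We describe the operations by an *o-minimal structure* $\mathcal R$. The real field is one example. Another is $\mathbb R_{\mathrm{an,exp}}$, which defines softmax, ReLU, SwiGLU and layer normalization. A transformer has a *finite cache* if its keys and values range over a finite set, as they do when the cache is stored with a fixed number of bits. Queries, attention weights and the residual stream remain exact. Our main result is the following.

**Theorem 1.1.** *Let $\mathcal R$ be an o-minimal expansion of the real field. For a counting property $L$, the following are equivalent.*

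1. *A masked $\mathcal R$-transformer with a finite cache recognizes $L$.*
2. *A C-RASP program with $\mathcal R$-definable tests defines $L$.*
3. *An unmasked $\mathcal R$-transformer recognizes $L$.*
4. *$L$ is given by an $\mathcal R$-definable condition on the letter counts.*

*In particular, the counting properties of polynomial C-RASP are exactly the semialgebraic ones.*

The proof shows that every word can be reordered so that all nested counts become affine functions of the letter counts, outside a bounded prefix and suffix. Its core is a geometric fact: every point of a definable subset of the nonnegative orthant can be reached from a bounded region by a monotone path that stays close to the set.

Next, we answer the second question. The compilation of C-RASP already uses an exact threshold, and polynomial tests need nothing further.

**Theorem 1.2.** *Every language in polynomial C-RASP is recognized by a masked softmax transformer with rational weights, ReLU and sign activations, and Boolean keys and values.*

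What happens when the cache is real-valued? We first consider smooth feed-forward maps, which include GELU, SwiGLU and layer normalization with $\varepsilon>0$. Let $n$ be the number of positions and $\xi$ the vector of token frequencies, start marker included.

**Theorem 1.3.** *A counting property is decided with polynomial margin by a smooth masked softmax transformer if and only if it is so decided by $G(\xi,\frac{\ln n}{n})$ for a smooth function $G$. Without the mask the same holds with $G(\xi)$, and this class is strictly smaller. If the feed-forward maps are analytic, the property is definable in $\mathbb R_{\mathrm{an,exp}}$.*

The separating property is $2^{|w|_{\mathtt a}}\le n$. It needs only two uniform layers with affine feed-forward maps and real weights, which answers the first question as it was posed.

Call a counting property *tame* if some o-minimal expansion of the real field defines it. One might now expect masked softmax transformers to recognize only tame counting properties. This is false. Let $H_n=\sum_{j\le n}1/j$, and let $W\subseteq\{\mathtt a,\mathtt b,\mathtt c\}^+$ consist of the words for which $z=|w|_{\mathtt c}$ is **even** and

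$$|w|_{\mathtt b}=z^3,\qquad z^6\le H_n<z^6+1. \tag{1}$$

**Theorem 1.4.** *The counting property $W$ is not tame. It is recognized by a masked transformer with uniform attention, rational weights, ReLU, gates and normalization. Every entry of its cache is $0$ or $1/i$ for an integer $1\le i\le n^2$.*

So Theorem 1.1 fails for every $\mathcal R$ once cache entries may have $O(\log n)$ bits.

**Organization.** Section 2 fixes the models. Sections 3 and 4 prove Theorems 1.2 and 1.1. Sections 5 and 6 prove Theorems 1.3 and 1.4. Section 7 gives applications, and Section 8 discusses related work and open problems.

## 2 Framework: Masked Transformers and Counting Properties

Let $\Sigma=\{\mathtt a_1,\dots,\mathtt a_m\}$, and let $\Psi(w)\in\mathbb N^m$ be the vector of letter counts of $w$. Languages are subsets of $\Sigma^+$. Distances are taken in the maximum norm.

### 2.1 Definable sets

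An expansion $\mathcal R$ of $(\mathbb R,+,\cdot,<,0,1)$ is *o-minimal* if every subset of $\mathbb R$ that it defines, with parameters, is a finite union of points and intervals. Below, *definable* means definable without parameters. Real constants can always be added to $\mathcal R$. A counting property $L$ is definable if $\Psi(L)=D\cap\mathbb N^m$ for a definable set $D$.

By Tarski's theorem, the real field defines exactly the Boolean combinations of integer polynomial inequalities. The structure $\mathbb R_{\mathrm{an,exp}}$ adds $\exp$ and the restrictions to compact boxes of functions analytic near them. It is o-minimal (van den Dries & Miller, 1994). We also use $\mathbb R_{\mathrm{lin}}=(\mathbb R,+,<,0,1)$, which defines exactly the Boolean combinations of integer linear inequalities.

We need these facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3, 4, 6 and 7).

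- **(O1)** A definable function $(0,\infty)\to\mathbb R$ is eventually $C^1$, with a derivative of constant sign.
- **(O2)** A definable set is a finite union of definable $C^1$ cells, which are $C^1$ manifolds. If the projection of a $d$-dimensional cell to the first $d$ coordinates has interior, the cell is the graph of a $C^1$ map over an open cell in $\mathbb R^d$. The nonempty fibres of an open cell in the last coordinate are intervals.
- **(O3)** Definable maps do not increase dimension. The boundary of a definable set is nowhere dense.
- **(O4)** The sets in a definable family have a bounded number of connected components.
- **(O5)** A definable family of nonempty sets has a definable choice function. This also holds in $\mathbb R_{\mathrm{lin}}$.

### 2.2 Transformers

As is usual for C-RASP, the input $w$ is preceded by a start marker. There are $n=|w|+1$ positions, and position $1$ holds the marker. Each symbol is embedded as a fixed vector. There is no positional encoding.

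A layer has affine maps $Q,K,V$ and a feed-forward map $F$. It replaces the vector $\mathbf h_j$ at position $j$ by $F(\mathbf h_j,\mathbf a_j)$. Here $\mathbf a_j$ is a weighted average of the values $V\mathbf h_i$, over $i\le j$ if the transformer is *masked* and over all $i$ otherwise. The weights come from the scores $\langle Q\mathbf h_j,K\mathbf h_i\rangle$, either by softmax or by *average hard attention*, which is uniform on the maximal scores. A layer with all scores zero is *uniform*, and is of both kinds. Several heads can be simulated by consecutive layers.

The output $f_T(w)$ is the first coordinate at position $n$ after the last layer, and $T$ accepts if $f_T(w)>0$. A function $f$ *decides $L$ with polynomial margin* if, for some $c,C>0$, we have $f(w)\ge cn^{-C}$ on $L$ and $f(w)\le-cn^{-C}$ off $L$.

A transformer has a *finite cache* if, in each layer, the pair $(K\mathbf h_i,V\mathbf h_i)$ takes finitely many values over all inputs and positions. It is an *$\mathcal R$-transformer* if its embeddings and maps $Q,K,V,F$ are definable, and $\exp$ is definable in case a non-uniform softmax layer occurs. It is *smooth* if every $F$ is $C^\infty$.

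In Theorems 1.2 and 1.4, each $F$ is a composition of affine maps and the listed operations. A *gate* multiplies two coordinates, as in gated linear units (Shazeer, 2020). *Normalization* maps a block $v$ of coordinates to $v/\|v\|_2$, and $0$ to $0$. On a single coordinate it is the sign function.

### 2.3 Programs

A *$\mathsf{C\text{-}RASP}[\mathcal R]$ program* is a list of predicates $P_1,\dots,P_r\colon\Sigma^+\to\{0,1\}$. Let $\#_s(w)$ be the number of nonempty prefixes of $w$ that satisfy $P_s$. The first $m$ predicates test the last letter. Each later $P_t(w)$ is a definable condition on the numbers $P_s(w)$ and $\#_s(w)$ with $s<t$. The program accepts $w$ if $P_r(w)=1$.

For $\mathbb R_{\mathrm{lin}}$ this is C-RASP. For the real field it is *polynomial C-RASP*.

Since $\#_s(wa)=\#_s(w)+P_s(wa)$, induction on $t$ gives definable sets $E_{t,a}$ such that

$$P_t(wa)=1\iff(\#_1(w),\dots,\#_{t-1}(w))\in E_{t,a}\qquad(w\in\Sigma^*,\ a\in\Sigma). \tag{2}$$

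Our upper bound applies to every list of predicates of the form (2).

## 3 Capturing Polynomial C-RASP

We prove Theorem 1.2 by computing the predicates one after another. Each is stored as a Boolean coordinate that is $0$ at the marker. ReLU networks handle Boolean combinations, so it suffices to decide $p(\#_1,\dots,\#_{t-1})>0$ for an integer polynomial $p$.

**Overall idea.** Sälzer et al. multiply a number by a frequency by placing it at every position and averaging. Under a mask, earlier positions do not know that number. We put it into the query instead. Softmax is almost linear for tiny queries, and the error is harmless because counts are integers.

**Step I: Frequencies.** At a position $j\ge2$, uniform attention yields $\delta=1/j$ and $y_s=\#_s/j$. We add a predicate $P_0$ that holds only where $\delta=1/2$, so that $y_0=\delta$.

Let $d\ge\max(1,\deg p)$, and let $q$ be the homogenization of $2p-1$ to degree $d$, with $y_0$ as the new variable. Then $q(y)=\delta^d(2p-1)$, where $p$ is evaluated at the counts. So $|q(y)|\ge\delta^d$, and $q(y)>0$ exactly when $p>0$.

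**Step II: Multiplying through the query.** Suppose position $j$ holds a number $u\in[0,\frac12]$. Use the query $u$, the key $P_s$, and the indicator of the marker as the value. The attention output is $\delta/(1+y_s(e^u-1))$. Subtracting it from $\delta$ gives

$$M_s(u)=\frac{\delta y_s(e^u-1)}{1+y_s(e^u-1)}.$$

We have $u\le e^u-1\le ue^u$, the denominator lies in $[1,e^u]$, and $\delta e^u<1$. Hence

$$\delta y_su\,e^{-u}\le M_s(u)\le\delta y_su\,e^{u}\le y_su. \tag{3}$$

**Step III: The sign of the polynomial.** Let $\|q\|$ be the sum of the absolute values of the coefficients of $q$, and put $\varepsilon=1/(4d\|q\|)$. Applying $M_0$ to $\varepsilon$ a total of $d$ times gives a number $u_0$ with $0<u_0\le\varepsilon\delta^d$.

For each monomial $y_{s_1}\cdots y_{s_d}$ of $q$, apply $M_{s_1},\dots,M_{s_d}$ in turn to $u_0$. By (3), the result is $u_0\delta^dy_{s_1}\cdots y_{s_d}e^\theta$ with $|\theta|\le du_0\le\frac14$. Adding these with the coefficients of $q$ gives

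$$u_0\delta^d\,(q(y)+E),\qquad |E|\le2du_0\|q\|\le\delta^d/2 .$$

This number has the sign of $q(y)$, so a sign activation completes the test. All keys and values were Boolean. ∎

## 4 Characterizing Counting Properties: Finite Caches

The key to Theorem 1.1 is a statement about all programs, including those that are sensitive to order.

**Proposition 4.1 (Rearrangement).** *Let $\mathcal R$ be an o-minimal expansion of the real field, or $\mathbb R_{\mathrm{lin}}$. For every $\mathsf{C\text{-}RASP}[\mathcal R]$ program there is a definable set $S$ with the following property. Every nonzero $x\in\mathbb N^m$ is the count vector of a word $w_x$ that is accepted if and only if $x\in S$.*

**Overall idea.** A *lattice path* is a sequence in $\mathbb N^m$ in which each step adds a unit vector. Words with count vector $x$ correspond to lattice paths from $0$ to $x$. We look for a path on which no test changes its answer, except in a bounded prefix and suffix. There are two obstacles. The point $x$ may lie on the boundary of a test. Moreover, a region on which the tests are constant may be thin and curved, while lattice paths can only move upward.

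### Step I: Finding room

A *lattice cube* is a closed axis-parallel cube in $\mathbb R^m$ with integer vertices.

**Lemma 4.2.** *Let $(\chi_p)_p$ be a definable family of colourings of $\mathbb R^m$ with a fixed finite set of colours, and let $K\in\mathbb N$. There is $K^*$ such that, for every $p$, every lattice cube of side $K^*$ contains a lattice cube of side $K$ on which $\chi_p$ is constant.*

*Proof.* Let $B_p$ be the union of the boundaries of the colour classes. A cube that misses $B_p$ is monochromatic. By (O4), there is $A$ such that $B_p\cap F$ has at most $A$ components, for all $p$ and all axis-parallel affine subspaces $F$.

Inside a cube of side $K^*=g(K+1)+1$, place a grid of $g^m$ cubes of side $K+1$. By (O3), we can translate the grid so that no vertex lies in $B_p$.

Suppose a grid cube meets $B_p$. Take a face of least dimension that meets $B_p$, possibly the cube itself, and let $F$ be its affine span. Then $\dim F\ge1$, and the relative boundary of the face misses $B_p$. So the relative interior of the face contains a whole component of $B_p\cap F$.

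There are at most $2^m(g+1)^{m-1}$ such subspaces $F$, and each face belongs to at most $2^m$ cubes. Thus at most $4^mA(g+1)^{m-1}$ grid cubes meet $B_p$. For large $g$ this is less than $g^m$. Any remaining grid cube contains a lattice cube of side $K$. ∎

### Step II: Monotone access

Write $\lfloor z\rfloor$ for the coordinatewise integer part. Call a definable set $Z\subseteq\mathbb R_{\ge0}^m$ *accessible* if it is a finite union of definable sets $Z_i$, with points $b_i\in\mathbb N^m$, such that the following holds. For every $z\in Z_i$ there is a lattice path from $b_i$ to $\lfloor z\rfloor$ whose points all have distance at most $1$ from $Z$.

**Lemma 4.3.** *Every definable set $Z\subseteq\mathbb R^m_{\ge0}$ is accessible.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Finite unions of accessible sets are accessible. We start with two further observations.

*(a) If some coordinate is bounded on $Z$, then $Z$ is accessible.* Split $Z$ according to the integer part $c$ of that coordinate. Apply the induction hypothesis to the projection of each part that forgets the coordinate. Then pull the cover back, and insert $c$ into every point of every path.

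*(b) Let $h\colon Z\to\overline Z$ be definable with $h(Z)$ accessible. Suppose that for each $z\in Z$ there is a continuous, coordinatewise nondecreasing path $\gamma$ in $\overline Z$ from $h(z)$ to $z$. Then $Z$ is accessible.* Pull back the cover of $h(Z)$. Walk to $\lfloor h(z)\rfloor$, which keeps us within distance $1$ of $\overline Z$, and then follow $\lfloor\gamma(t)\rfloor$. This vector changes at finitely many times $t$. At each of them, some coordinates of $\gamma(t)$ reach integer values, and their integer parts rise by one. Taking these unit steps in any order keeps us within distance $1$ of $\gamma(t)$.

Suppose first that $\mathcal R=\mathbb R_{\mathrm{lin}}$. We may assume that $\overline Z$ is a rational polyhedron. It is then the sum $P+C$ of a rational polytope and a rational cone, and $C\subseteq\mathbb R^m_{\ge0}$. By (O5), choose $h(z)\in P$ with $z-h(z)\in C$. Now (a) applies to $h(Z)$, and (b) applies with straight segments.

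For an expansion of the real field we use a second induction, on $d=\dim Z$. Finite sets are covered by (a). So let $Z$ be a $C^1$ cell of dimension $d\ge1$, with tangent spaces $T_z$.

*Points with no monotone direction.* Let $Z'$ be the set of $z\in Z$ such that $T_z$ contains no nonzero vector $v\ge0$. We claim that $\min_iz_i$ is bounded on $Z'$. Otherwise (O5) gives a definable map $\sigma\colon(0,\infty)\to Z'$ with $\min_i\sigma_i(t)>t$. By (O1), all $\sigma_i'(t)$ are positive for large $t$. But $\sigma'(t)\in T_{\sigma(t)}$, a contradiction. So $Z'$ is a union of $m$ sets to which (a) applies.

*Points with a monotone direction.* For $z\in Z\setminus Z'$, choose a nonzero $v\ge0$ in $T_z$ with minimal support. Every $v'\in T_z$ supported inside the support of $v$ is a multiple of $v$. Otherwise some $v-\lambda v'$ would be nonzero, nonnegative and of smaller support.

Hence the coordinate functionals that vanish on $v$ have common kernel $\mathbb Rv$ in $T_z$. Some $d-1$ of them, indexed by a set $J$, already have this kernel. Pick $i$ with $v_i>0$. Then $z$ belongs to the definable set $Z_{J,i}$ of points of $Z$ at which

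- the projection to the coordinates $J\cup\{i\}$ is an isomorphism $T_z\to\mathbb R^d$, and
- the tangent vector with $v_J=0$ and $v_i=1$ is nonnegative.

It remains to treat each $Z_{J,i}$. Renumber the coordinates so that $J=\{1,\dots,d-1\}$ and $i=d$, and decompose $Z_{J,i}$ into $C^1$ cells. Cells of dimension less than $d$ are accessible by induction. A cell $C$ of dimension $d$ has the same tangent spaces as $Z$. By (O2), it is therefore the graph of a $C^1$ map $g$ over an open cell $D\subseteq\mathbb R^d$.

Fix $y\in\mathbb R^{d-1}$ with nonempty fibre $D_y$. The curve $t\mapsto(y,t,g(y,t))$ on the interval $D_y$ has nonnegative derivative and lies in the nonnegative orthant. So it has a limit $h(y)\in\overline C$ at the left end of $D_y$. The map $h$ is definable and depends on only $d-1$ variables. By (O3) and induction, its image is accessible. By (b), so is $C$. ∎

### Step III: Freezing the predicates

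Fix a program of the form (2). A *$t$-corridor* is a tuple $(u,\Omega,Y,\alpha)$. Here $u$ is a word, $Y\subseteq\Omega\subseteq\mathbb R_{\ge0}^m$ are definable, and $\alpha\colon\mathbb R^m\to\mathbb R^t$ is affine with integer coefficients. We require two conditions.

- **(C1)** If the lattice path of a word $v$, started at $\Psi(u)$, lies in $\Omega$, then $(\#_1,\dots,\#_t)(uv)=\alpha(\Psi(uv))$.
- **(C2)** Every integer point of $Y$ is the endpoint of such a path.

**Lemma 4.4.** *For all $0\le t\le r$ and $K\in\mathbb N$, there are a bound $B$ and finitely many $t$-corridors, each with a shift $s\in\mathbb N^m$, such that every $x\in\mathbb N^m$ with $\min_ix_i\ge B$ satisfies*

$$x-s-[0,K]^m\subseteq Y \tag{4}$$

*for one of them.*

*Proof.* For $t=0$, take the empty word, $\Omega=Y=\mathbb R^m_{\ge0}$, $s=0$ and $B=K$.

Assume the claim for $t$ and all side lengths, and fix $K$. For a real affine map $\alpha\colon\mathbb R^m\to\mathbb R^t$, give $z\in\mathbb R^m$ the colour $\chi_\alpha(z)\in\{0,1\}^\Sigma$ whose entry at $a$ records whether $\alpha(z)\in E_{t+1,a}$. These colourings form one definable family; if $\mathcal R=\mathbb R_{\mathrm{lin}}$, the family is definable in the real field. Lemma 4.2 for side $K+4$ gives a number $K^*$ that does not depend on $\alpha$.

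Apply the induction hypothesis with $K^*$, and keep its bound $B$. For each resulting corridor $(u,\Omega,Y,\alpha)$ and each colour $\gamma$, put

$$\Omega'=Y\cap\chi_\alpha^{-1}(\gamma),\qquad Z=\{z: z+[-2,K+2]^m\subseteq\Omega'\}.$$

Lemma 4.3 covers $Z$ by nonempty sets $Z_i$ with base points $b_i$. The paths it provides lie in $\Omega'$. In particular $b_i\in Y$, so (C2) extends $u$ inside $\Omega$ to a word $u_i$ with $\Psi(u_i)=b_i$. Define

$$Y_i=Z_i+[0,K]^m\subseteq\Omega',\qquad \alpha_i(z)=\bigl(\alpha(z),\ \#_{t+1}(u_i)+\langle\gamma,z-b_i\rangle\bigr).$$

We check that $(u_i,\Omega',Y_i,\alpha_i)$ is a $(t+1)$-corridor. A continuation of $u_i$ inside $\Omega'$ is a continuation of $u$ inside $\Omega$, so $\alpha$ gives its first $t$ counts throughout. By (2), appending a letter $a$ then increases $\#_{t+1}$ by exactly $\gamma_a$. This proves (C1).

For (C2), let $y\in z+[0,K]^m$ be an integer point, with $z\in Z_i$. Walk from $b_i$ to $\lfloor z\rfloor$ as in Lemma 4.3. Any lattice path from there to $y$ stays in $z+[-1,K]^m\subseteq\Omega'$.

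Finally, let $\min_ix_i\ge B$. For some old corridor and shift, $x-s-[0,K^*]^m\subseteq Y$. This cube contains a cube $x-s-s'-[0,K+4]^m$ of a single colour $\gamma$, with $s'\in\{0,\dots,K^*\}^m$. So $z=x-s-s'-(K+2)\mathbf 1$ lies in $Z$, and hence in some $Z_i$. Then (4) holds for $Y_i$ with the shift $s+s'+2\cdot\mathbf 1$. Only finitely many corridors and shifts arise. ∎

### Step IV: Conclusion

*Proof of Proposition 4.1.* We use induction on $m$, the case $m=0$ being vacuous. It suffices to treat each member of a finite definable cover of $\mathbb N^m$, since the cover can be made disjoint.

Apply Lemma 4.4 with $t=r$ and $K=1$. For a given corridor and shift, the set $X$ of points satisfying (4) is definable. Fix a word $v$ with $\Psi(v)=s+\mathbf 1$. For $x\in X\cap\mathbb N^m$, conditions (C1) and (C2) give a word $u_x$ with

$$\Psi(u_x)=x-s-\mathbf 1,\qquad(\#_1,\dots,\#_r)(u_x)=\alpha(x-s-\mathbf 1).$$

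Put $w_x=u_xv$. Applying (2) to each letter of the fixed nonempty word $v$ shows that acceptance of $w_x$ is a definable condition on $x$.

Every remaining $x$ has $x_a=k$ for some letter $a$ and some $k<B$. We then start with $a^k$ and continue over $\Sigma\setminus\{a\}$. After this prefix the program still has the form (2), with its sets translated by integer vectors. So the induction hypothesis applies. The single point $\Psi(a^k)$ is treated separately. ∎

*Proof of Theorem 1.1.* For a counting property, the set $S$ of Proposition 4.1 describes the language. This gives $2\Rightarrow4$. A single test gives $4\Rightarrow2$.

For $4\Rightarrow1$ and $4\Rightarrow3$, use one-hot embeddings and one uniform layer. The last position receives $(1,\Psi(w))/n$, with or without a mask. A definable map $F$ recovers $\Psi(w)$ and tests it. The cache is finite.

For $1\Rightarrow2$, we build a program layer by layer. The invariant is that the vector at each letter position is a definable function of the predicates and counts introduced so far. For each key–value pair $\kappa=(k_\kappa,v_\kappa)$ of the next layer, add a predicate saying that the current position produces $\kappa$. The pair is definable, being the result of a definable computation on a fixed input. Let $n_\kappa$ be the count of this predicate, plus one if the marker produces $\kappa$. For the query $q$, softmax attention returns

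$$\frac{\sum_\kappa n_\kappa e^{\langle q,k_\kappa\rangle}v_\kappa}{\sum_\kappa n_\kappa e^{\langle q,k_\kappa\rangle}}. \tag{5}$$

For average hard attention, replace $e^{\langle q,k_\kappa\rangle}$ by the indicator that $\kappa$ has maximal score among the pairs with $n_\kappa>0$. Both expressions are definable, so the invariant is preserved. A last predicate tests the output.

For $3\Rightarrow4$ we use the symmetry observed by Sälzer et al. Positions with equal symbols carry equal vectors. So (5) applies with $\kappa$ ranging over symbols, and all vectors are definable functions of $\Psi(w)$. Evaluating the output on the sorted word gives a definable condition. ∎

## 5 Characterizing Counting Properties: Smooth Transformers

We prove Theorem 1.3. Write $\xi=(1,\Psi(w))/n$, with coordinates $\xi_0=1/n$ and $\xi_a$, and put $\eta=(\ln n)/n$. Each attained value of $\xi$ is isolated among the attained values. So smooth bump functions can correct finitely many count vectors, and we need only consider long words.

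**Step I: Computing the logarithm.** A uniform masked layer gives $1/j$ at each position $j$, and $\xi$ at the last position. A second one gives $H_n/n$. By the Euler–Maclaurin formula, for every $M$ there is a polynomial $\pi$ with $\eta=H_n/n-\pi(1/n)+O(n^{-M})$. A smooth $G$ is Lipschitz on bounded sets. So the transformer computes $G(\xi,\eta)$ up to $O(n^{-M})$, which is below the margin for large $M$.

**Step II: Expanding a masked transformer.** Let $T$ be smooth and masked, and fix a letter $a$. Let $b_1,\dots,b_{m-1}$ be the other letters, and put $b_m=a$. We evaluate $T$ on words

$$a^{N-1}b_1^{x_1}\cdots b_m^{x_m},\qquad 0\le x_i\le4mN. \tag{6}$$

The marker and the initial run form *block $0$*, which has $N$ positions. All vectors in $T$ are bounded, because attention forms convex combinations and each $F$ is continuous. For each layer, fix a compact box containing its queries.

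Consider a bounded function $\varphi$ of $N$, of $x=(x_1,\dots,x_i)$, and of a parameter $q$ in the box. It may be undefined when $x_i=0$. Call $\varphi$ *expandable* if for every $M$ there is a finite sum with

$$\varphi=A(x/N,q)+\sum_{h\ge1,\ l\ge0}A_{hl}(x/N,q)\,\frac{(\ln N)^l}{N^h}+O(N^{-M})$$

uniformly. The coefficients must be smooth near the product of $[0,4m]^i$ with the box. We need three closure properties.

*(E1) If $\varphi$ is expandable and $\Phi$ is smooth near the closure of its range, then $\Phi\circ\varphi$ is expandable.* The values of the leading term $A$ lie in that closure, and $\varphi-A=O(N^{-1/2})$. Apply Taylor's formula of order $2M$ at $A$. In particular, sums and products are expandable, and we may substitute an expandable query for $q$.

*(E2) If $\varphi$ is expandable, so is $\frac1N\sum_{y=1}^{x_i}\varphi(N,x_1,\dots,x_{i-1},y,q)$.* Apply the Euler–Maclaurin formula to each coefficient, as a function of its $i$-th argument. With $t=x_i/N$ and absolute constants $\beta_h$, it states that

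$$\frac1N\sum_{y=1}^{x_i}A(y/N)=\int_0^tA+\sum_{h=1}^{M-1}\beta_h\frac{A^{(h-1)}(t)-A^{(h-1)}(0)}{N^h}+O(N^{-M}).$$

This holds uniformly in the other arguments, and also for $x_i=0$.

*(E3) If $k_N$ and $v_N$ are expandable functions of $N$ alone, then $\frac1N\sum_{j\le N}e^{\langle q,k_j\rangle}v_j$ is expandable.* Expanding the exponential at $\lim_jk_j$ gives

$$e^{\langle q,k_j\rangle}v_j=A(q)+\sum_{h\ge1,\ l\ge0}A_{hl}(q)\frac{(\ln j)^l}{j^h}+R_j(q).$$

The sum is finite, all functions of $q$ are entire, and $R_j(q)=O(j^{-M-1})$ locally uniformly for complex $q$. For $M\ge1$, the series $\sum_{j\ge1}R_j(q)$ is therefore entire, and its tail after $N$ is $O(N^{-M})$. By Euler–Maclaurin, each sum $\sum_{j\le N}j^{-h}(\ln j)^l$ with $h\ge1$ equals a polynomial in $1/N$ and $\ln N$, up to $O(N^{-M})$. Dividing by $N$ gives the required form.

Because of the mask, the vector at position $N+x_1+\dots+x_i$ depends only on $N,x_1,\dots,x_i$. We claim that it is expandable in every layer, both for $i=0$ and for $i\ge1$ with $x_i\ge1$.

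The embeddings are constant on each block, apart from the marker, which only affects the value at $N=1$. For the next layer, divide the numerator and denominator of the softmax average by $N$, and treat the query as a parameter. Block $0$ contributes an expandable function by (E3). Each later block does so by (E1) and (E2). Now substitute the actual query. The denominator is bounded away from $0$, so (E1) handles the quotient and the map $F$. This proves the claim. If every $F$ is analytic, then so are all the coefficients constructed.

**Step III: Gluing.** Suppose $T$ decides the counting property $L$ with margin $cn^{-C}$. If $\xi_a\ge1/(4m)$, we can reorder $w$ into the form (6) with $N=|w|_a$ and $x_m=1$. Expand the output with $M>C$. For long words the finite sum has the correct sign, and absolute value at least $\frac c2n^{-C}$. Substitute

$$\frac{x_i}N=\frac{\xi_{b_i}}{\xi_a}\quad(i<m),\qquad\frac{x_m}N=\frac1N=\frac{\xi_0}{\xi_a},\qquad\ln N=\frac\eta{\xi_0}+\ln\xi_a,$$

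and multiply by a power of $\xi_0$ to clear it from the denominators. We obtain a polynomial $G_a(\xi,\eta)$ in $\eta$ whose coefficients are smooth near the box $\{\xi\in[0,1]^{m+1}:\xi_a\ge1/(4m)\}$. It decides $L$ with polynomial margin on the long words in this region.

Every nonempty word has a letter with $\xi_a\ge1/(2m)$. Take a smooth $\chi\ge0$ that is $0$ below $1/(3m)$ and $1$ from $1/(2m)$ on. Then $G=\sum_a\chi(\xi_a)G_a$, extended smoothly beyond the unit cube, decides $L$ with polynomial margin. In the analytic case each $G_a$ is definable in $\mathbb R_{\mathrm{an,exp}}$, and a case distinction on a most frequent letter defines $L$.

Without the mask, (5) shows that the output on words ending in $a$ is a smooth function of $\xi$. The same gluing gives a function $G(\xi)$. Conversely, one uniform layer computes any such function.

**Step IV: The logarithm matters.** Let $\mathsf{EXP}=\{w\in\{\mathtt a,\mathtt b\}^+:2^k\le n\}$, where $k=|w|_{\mathtt a}$. Let $\gamma$ be Euler's constant. Two uniform masked layers with affine maps compute

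$$f=(H_n-\gamma-k\ln2)/n.$$

We have $\frac1{2(n+1)}<H_n-\gamma-\ln n<\frac1{2n}$ (Young, 1991). If $2^k\le n$, then $nf>\frac1{2(n+1)}$. If $2^k\ge n+1$, then $nf<\frac1{2n}-\frac1{n+1}\le-\frac1{6n}$. So $f$ decides $\mathsf{EXP}$ with polynomial margin.

Consider a semialgebraic set of pairs $(n,k)$, with real coefficients allowed. For large $n$, the endpoints of its fibres are finitely many semialgebraic functions of $n$. Each is eventually bounded, or at least $n^\varepsilon$ in absolute value for some $\varepsilon>0$. So for large $n$ none is within $1$ of $\log_2n$. Thus $\mathsf{EXP}$ is not semialgebraic, even on the region where $n$ is large and $k\le\sqrt n$.

On this region, Taylor's formula approximates any smooth $G(\xi)$ up to $O(n^{-M})$ by a polynomial in $1/n$ and $k/n$. Hence no $G(\xi)$ decides $\mathsf{EXP}$ with polynomial margin. ∎

## 6 Capturing a Counting Property That Is Not Tame

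We prove Theorem 1.4, starting with its first claim.

**Lemma 6.1.** *$W$ is not tame.*

*Proof.* Suppose $\Psi(W)=D\cap\mathbb N^3$ with $D$ definable, and let $D_z=\{x\ge0:(x,z^3,z)\in D\}$. For even $z$, the number of integers in $D_z$ tends to infinity with $z$. By (O4), $D_z$ contains a closed interval of length $1$ for all large even $z$. For odd $z\in\mathbb N$ it contains no integer, and hence no such interval. The set of $z$ for which $D_z$ contains such an interval is definable, which contradicts o-minimality. ∎

**Overall idea.** Given (1), we must find the parity of $z$ for *every* order of the letters. Put $k=z^3$. Harmonic numbers grow so slowly that late positions already know $k\approx\sqrt{H_j}$. If the last $\mathtt b$'s arrive late, they count down to $k$, and we check whether the countdown hits $z/2$ exactly. Otherwise one of them is followed by a long pause. The transformer detects the pause, starts an integer clock, and checks whether the clock hits $z/2$ exactly. Both checks may give wrong answers earlier in the word, so we use timestamps to discount those.

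**Step I: Timestamps.** Consider sequences $u_j$ whose $j$-th term depends on the first $j$ positions. Call $u$ *stored* if a transformer of the kind in Theorem 1.4 computes it as a coordinate. Call it *available* if $u_j/j^d$ is stored for some $d$.

The sequence $1/j$ is stored. Using gates, available sequences are closed under sums and products. Their signs are stored, by normalization. So any Boolean combination of rational polynomial inequalities in available sequences is a stored predicate. By uniform attention, prefix sums of stored sequences are available. In particular, $j$, $H_j$ and the counts of stored predicates are available.

**Lemma 6.2.** *Let $E$ be a stored predicate that is false at the marker. There is an available sequence $\tau^E$ that starts at $0$ and changes only where $E$ holds. If $E$ has held $N\ge1$ times so far, most recently at position $t$, then*

$$t/(4N^3)\le\tau^E\le t.$$

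*Proof.* Let $N_j$ be the count of $E$, and let $g(s)=1/(1+s^2)$. Normalizing $(N_j/j,1/j)$ and squaring the second coordinate stores $g(N_j)$. If $E$ holds at positions $t_1<t_2<\cdots$, put

$$\tau^E_j=\sum_{i\le j}g(N_i)-j\,g(N_j)=\sum_{s=1}^{N_j}\bigl(g(s-1)-g(s)\bigr)(t_s-1).$$

The weights $g(s-1)-g(s)$ sum to at most $1$, and the $s$-th is at least $1/(2s^3)$. Since $t-1\ge t/2$, both bounds follow. ∎

**Step II: Votes.** The *level* $\ell_j$ of position $j$ is the number of $\mathtt b$'s up to $j$. Let $k=\ell_n$, let $t_\ell$ be the position of the $\ell$-th $\mathtt b$, and put $t_{k+1}=n+1$. The available sequence $\ell_j^{10}\tau^{\mathtt b}_j$ is constant on each level. Its value $Q_\ell$ on level $\ell\ge1$ satisfies

$$\ell^7t_\ell/4\le Q_\ell\le\ell^{10}t_\ell. \tag{7}$$

Call position $j$ *busy* if $j\le Q_{\ell_j}$, and let $S_j$ count the busy positions up to $j$.

At level $\ell$, a real number $y$ *votes even* if $|2y-\ell^{1/3}|<\frac12$, and *votes odd* if $|2y-1-\ell^{1/3}|<\frac12$. Otherwise it does not vote. Position $j$ can cast two kinds of vote.

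- **A-vote.** If $j$ holds a $\mathtt b$, it casts the vote of $(H_j-\ell_j^2)/(2\ell_j)$.
- **B-vote.** If $\ell_j\ge1$ and $j$ is not busy, it casts the vote of $j-2S_j$.

Cubing and clearing denominators shows that the four resulting predicates are stored. Each holds at most once per level. For B-votes, this is because $S_j$ is constant on the non-busy part of a level. So each holds at most $k$ times.

For $\pi\in\{\text{even},\text{odd}\}$, let

$$\operatorname{score}(\pi)=8k^3\,\tau_n^{A,\pi}+\tau_n^{B,\pi}.$$

Let $p_A$ and $p_B$ be the positions of the last A-vote and B-vote for $\pi$, or $0$ if there is none. For $k\ge1$, Lemma 6.2 gives

$$\max\bigl(2p_A,\ p_B/(4k^3)\bigr)\le\operatorname{score}(\pi)\le8k^3p_A+p_B. \tag{8}$$

The transformer rejects unless (1) holds. It treats the values of $z$ below a large constant by equality tests. For larger $z$, it accepts if $\operatorname{score}(\text{even})>\operatorname{score}(\text{odd})$. The only sequences it averages are Boolean predicates, $1/j$, and those of the form $g(N_j)$. So its cache is as claimed.

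**Step III: Correctness.** Assume (1), so that $k=z^3$, and let $z$ be large. A vote is *right* if it names the parity of $z$, and *wrong* otherwise. Put $y^*=\lceil z/2\rceil$ and $\ell^*=k-y^*$. For $k-z\le\ell\le k$ we have $\ell^{1/3}=z+O(1/z)$. This gives the following rule.

> $(*)$ At these levels, a number within $\frac1{10}$ of an integer $y$ casts the right vote if $y=y^*$, and no vote otherwise.

Call position $j$ *late* if $j\ge ne^{-z^2}$. Then $H_n-H_j\le\ln(n/j)\le z^2$, so $k^2-z^2\le H_j<k^2+1$.

*Claim 1. Late A-votes are right. If $t_{\ell^*}$ is late, it casts an A-vote.*

Consider a late $\mathtt b$ at level $\ell$. If $\ell\ge k-z$, then

$$\frac{H_j-\ell^2}{2\ell}=k-\ell+\frac{(k-\ell)^2+O(z^2)}{2\ell}=k-\ell+O(1/z),$$

and $(*)$ applies. If $\ell<k-z$, then $H_j-\ell^2\ge z(k+\ell)-z^2\ge2z\ell$. The number is then at least $z$, which is too large to vote.

Call a level $\ell\in[\ell^*,k]$ *long* if $t_{\ell+1}>3Q_\ell$.

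*Claim 2. Wrong B-votes precede $t_{\ell^*}$. A long level $\ell$ contains a right B-vote at a position greater than $Q_\ell$.*

The first part follows from $(*)$, because $j-2S_j$ is an integer. On a long level, the positions $t_\ell,\dots,\lfloor Q_\ell\rfloor$ are busy and the rest are not. So $S_j$ settles at a value $S$ with $Q_\ell-t_\ell<S\le Q_\ell$. By (7), $Q_\ell\ge2t_\ell$ and $Q_\ell\ge z$. Hence $j=2S+y^*$ satisfies $Q_\ell<j\le3Q_\ell$. This position lies on level $\ell$, is not busy, and votes by $(*)$.

*Claim 3. If $\ell^*\le\ell\le k$ and no level in $[\ell,k]$ is long, then $t_\ell\ge ne^{-z^2/2}$.*

There are at most $z$ such levels. By (7), $n<t_{k+1}\le(3k^{10})^zt_\ell=e^{O(z\ln z)}t_\ell$.

We now compare the scores using (8). Suppose first that no level is long. By Claims 3 and 1, position $t=t_{\ell^*}$ casts a right A-vote, so the right score is at least $2t$. Wrong A-votes are not late, and wrong B-votes precede $t$. So the wrong score is at most

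$$8k^3ne^{-z^2}+t\le(8k^3e^{-z^2/2}+1)\,t<2t.$$

Otherwise, let $\ell$ be the last long level. By Claim 3, every $\mathtt b$ after position $t_\ell$ is late. So all wrong votes occur at positions at most $t_\ell$, and the wrong score is at most $9k^3t_\ell$. By Claim 2 and (7), the right score is at least $\ell^7t_\ell/(16k^3)$. This is larger, since $\ell\ge k/2$ and $k$ is large.

In both cases the right parity wins, so the transformer recognizes $W$. ∎

## 7 Applications

### 7.1 Inexpressibility

A definable subset of $\mathbb R$ cannot separate the even numbers from the odd ones. So neither $\mathsf{PARITY}$ nor the property "$|w|_{\mathtt b}=|w|_{\mathtt a}^2$ and $|w|_{\mathtt a}$ is even" is tame. Masked $\mathcal R$-transformers with a finite cache therefore recognize neither, at any depth. Nor do they recognize $W$. Thus no way of rounding the cache of the transformer in Section 6 to a fixed number of bits preserves its language.

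### 7.2 C-RASP and length generalization

Sälzer et al. showed that the counting properties of C-RASP are semilinear, which leaves room for congruences on letter counts. We obtain the exact class. We also treat the extension with *periodic and local* operations, for which Huang et al. (2025) prove length generalization. There, a test may also use the position modulo a fixed number, and the values of earlier predicates at the previous $\lambda\ge1$ positions.

**Corollary 7.1.** *The counting properties of C-RASP are exactly the Boolean combinations of integer linear inequalities. Periodic and local operations add exactly the congruences on $|w|$ as further atoms. The same holds for polynomial C-RASP, with polynomial inequalities.*

*Proof.* All the listed properties are directly expressible. Without the extra operations, the converse is Proposition 4.1.

Now let a program with $r$ predicates use these operations and define a counting property $L$. Let $p\ge2mr\lambda$ be a multiple of its modulus. Let $\Lambda$ be the lattice of integer vectors whose coordinate sum is divisible by $p$. For a letter $a$, consider the cone $C_a=\{x\ge0:x_b\le2x_a\text{ for all }b\}$. All but finitely many count vectors lie in $\Psi(a^k)+(C_a\cap\Lambda)$ for some $a$ and some $p\le k<2p$.

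Every full-dimensional pointed rational polyhedral cone is a finite union of cones generated by lattice bases (Fulton, 1993, §2.6). Let $g_1,\dots,g_m\in C_a$ be one of the resulting bases of $\Lambda$. Each $g_i$ has $a$-coordinate at least $p/(2m)\ge r\lambda$. So it is the count vector of a word $h_i$ ending in $a^{r\lambda}$.

Let $w$ end in $a^{r\lambda}$, with $|w|\equiv k\pmod p$. By induction on $t$, the values of $P_t$ at the last $(r-t+1)\lambda$ positions are definable functions of $\#_1(w),\dots,\#_{t-1}(w)$. Indeed, the counts at those positions are recovered by subtracting predicate values that are already known. The same then holds for $P_t$ at each position of an appended block $h_i$.

Hence the language $\{i_1\cdots i_s:a^kh_{i_1}\cdots h_{i_s}\in L\}$ has a program of the form (2). It uses one predicate for each $t$ and each offset within a block, ordered by $t$, and a last predicate for acceptance. This language is a counting property, so it is definable by Proposition 4.1. A rational affine change of coordinates now describes $L$ on $\Psi(a^k)+\sum_i\mathbb Ng_i$ by a definable condition together with $|w|\equiv k\pmod p$. ∎

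## 8 Concluding Remarks

**Related Work.** The framework, the two questions and the homogenization step in Section 3 are due to Sälzer et al. (2026). C-RASP was compiled into softmax transformers by Yang and Chiang (2024), using layer normalization, and by Huang et al. (2025), using threshold activations. Yang, Cadilhac and Chiang (2025) proved it equivalent to transformers that round everything outside attention. These have a finite cache, and Corollary 7.1 determines their counting properties. Yang et al. (2026) characterized the regular languages in C-RASP. Kratsios et al. (2026) used o-minimality to bound the sample complexity of neural networks.

Restricting lattice paths to a region where tests are constant is the cropping technique of Behle, Krebs and Reifferscheid (2009) and of Yang, Cadilhac and Chiang (2025). It uses rectangles and linear tests, and the prefix may vary with the count vector. A characterization requires finitely many prefixes to serve all count vectors, which is what Lemma 4.3 provides. The grid count in Lemma 4.2 is a standard argument going back to Vitushkin; see Yomdin and Comte (2004).

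Linearizing softmax at small scores appears in Giannou et al. (2023). Normalizing $(N/j,1/j)$ is the layer-norm hash of Merrill and Sabharwal (2024). Masked transformers are known to recognize $\mathsf{PARITY}$ with hard attention and normalization (Yang et al., 2025). They also do so with softmax and unbounded positional encodings (Kozachinskiy, Steifer & Wałęga, 2026), by a proof that expands attention sums asymptotically. Theorem 1.4 uses only uniform attention and no positional encoding.

**Future Work.** Two cases with a real-valued cache remain open. Are all counting properties of masked softmax transformers tame when the feed-forward maps are plain ReLU networks? Are they tame for analytic maps when the margin may be smaller than any inverse polynomial? We also do not know whether the length generalization theorem of Huang et al. extends to polynomial C-RASP.
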